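# Separating Touching Ellipsoids in Data-Independent Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infimal displacement vector of a second-order cone program yields a hyperplane between two collections of ellipsoids in $O(\delta^{-1})$ first-order iterations, where $\delta$ is the distance between their convex hulls. When the hulls touch, a separating hyperplane still exists, but this vector is zero and the bound is infinite. We show that repeatedly translating one collection produces a hyperplane with overlap at most $\varepsilon$ in $O(\varepsilon^{-1}\log d)$ expected iterations in dimension $d$. More generally, for every $\delta\ge0$, margin $\delta-\varepsilon$ is reached in $O(\varepsilon^{-1}\log(1+\sqrt{\min\{d,\varepsilon/\delta\}}))$ expected iterations. For two ellipsoids in high dimension this is optimal among all algorithms based on matrix-vector products, and deterministic algorithms need $\Omega(d)$ products in the touching case. For ellipsoids of fixed shapes, translation also improves $O(\delta^{-1})$ to $O(\delta^{-1/2})$.

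## 1 Introduction

Two recent papers separate collections of ellipsoids by means of the *infimal displacement vector* (IDV) of the primal-dual hybrid gradient algorithm. Jiang, Moursi and Vavasis [10] show that the IDV encodes a separator when the two convex hulls are disjoint. Hough and Vavasis [8] approximate it by averaged FISTA residuals and obtain a separator in $O(\delta^{-1})$ iterations, where $\delta$ is the distance between the hulls. If the hulls touch, the IDV vanishes. We ask how quickly one can find the hyperplane that it no longer encodes.

For point data, accelerated perceptrons reach margin $\delta-\varepsilon$ in $O((\varepsilon\delta)^{-1/2})$ iterations, up to logarithmic factors [9, 17, 18]. This bound also diverges as $\delta\to0$. Margin maximization can be treated as a game over the unit ball [11], but the zero vector is $\varepsilon$-optimal for that game once $\varepsilon\ge\delta$. The closest result we know that survives at $\delta=0$ is the modified perceptron of Blum, Frieze, Kannan and Vempala [3], also used in [7]. From a random start it finds a unit normal with violation at most $\varepsilon$ in $O(\varepsilon^{-2}\log d)$ steps.

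In this paper, we push the collections apart by a distance of order $\varepsilon$ and try to separate them strictly. Each failed attempt supplies a better direction in which to push. Up to a factor equal to the square root of the logarithm of the number of ellipsoids, this reaches margin $\delta-\varepsilon$ in

$$
O\!\left(\frac1\varepsilon\ln\Big(1+\sqrt{\min\{d,\ \varepsilon/\delta\}}\Big)\right)
$$

expected iterations. For $\varepsilon\le\delta$ this is the known accelerated rate. For $\varepsilon>\delta$ the dependence on $\varepsilon/\delta$ drops from a square root to a logarithm, and at $\delta=0$ the factor $\varepsilon^{-2}$ of [3] becomes $\varepsilon^{-1}$. We next obtain a faster rate for fixed shapes. Finally, we prove that the displayed bound is optimal for two ellipsoids when $d\ge\varepsilon^{-3}$. In the touching case it is already optimal when $d\ge\varepsilon^{-1-\nu}$, for any fixed $\nu>0$.

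## 2 Margins and translations

Consider the ellipsoids

$$
C_i=\{a_i+A_ix:\|x\|\le1\}\quad(i\le j),\qquad D_i=\{b_i+B_ix:\|x\|\le1\}\quad(i\le l)
$$

in $\mathbb R^d$, with nonsingular $A_i,B_i$. Throughout,

$$
\|a_i\|,\ \|b_i\|,\ \|A_i\|,\ \|B_i\|\le1. \tag{A}
$$

Let $K$ and $H$ be the convex hulls of $\bigcup C_i$ and $\bigcup D_i$, and put $Z=H-K$. Define

$$
m(w):=\min_{z\in Z}w^Tz=\min_i\{b_i^Tw-\|B_i^Tw\|\}-\max_i\{a_i^Tw+\|A_i^Tw\|\}. \tag{1}
$$

For a unit vector $w$ we call $m(w)$ its *margin*. A positive margin is the width of an empty slab between the collections. If the margin is negative, there is a hyperplane with normal $w$ that no ellipsoid crosses by more than $|m(w)|/2$.

Let $\delta:=\max_{\|w\|=1}m(w)$, and fix a maximizer $w^*$. If the hulls are disjoint, $\delta$ is their distance. If they meet but their interiors do not, then $\delta=0$ and we say that they *touch*. An *$\varepsilon$-separator* is a unit vector $w$ with $m(w)\ge\delta-\varepsilon$. We take $0<\varepsilon\le1$, read $\varepsilon/0$ as $\infty$, and write

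$$
\Lambda:=2+\ln(jl),\qquad T(x):=\varepsilon^{-1}\ln(1+\sqrt x).
$$

Translating every $D_i$ by $u$ replaces $Z$ by $u+Z$ and $m$ by $m_u(w):=m(w)+u^Tw$. Let $\delta_u:=\operatorname{dist}(0,u+Z)$. By the definition of $w^*$,

$$
p^Tw^*\ge\delta+u^Tw^*\quad\text{for all }p\in u+Z,\qquad\text{and so}\qquad\delta_u\ge\delta+u^Tw^*. \tag{2}
$$

Thus any translation with $u^Tw^*>0$ makes touching hulls disjoint and their IDV nonzero. A single random translation of length $\varepsilon$ guarantees a distance of only about $\varepsilon/\sqrt d$, so applying [8] once gives $O(\sqrt d/\varepsilon)$ iterations.

We work in exact real arithmetic. A *product* is the multiplication of a vector by one of the matrices $A_iA_i^T$ or $B_iB_i^T$. Each iteration below uses $O(1)$ products per ellipsoid. The same is true of FISTA in [8], whose vector blocks can be stored in the form $A_i^Ty$ or $B_i^Ty$.

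## 3 An accelerated method for the translated problem

Our inner iteration adapts the smooth perceptron [14, 17, 18] to ellipsoids. The technique is known, and we include its short analysis. For a fixed $u$, let

$$
S(y):=\ln\sum_{i=1}^j e^{\,a_i^Ty+\sqrt{1+\|A_i^Ty\|^2}}+\ln\sum_{i=1}^l e^{-b_i^Ty+\sqrt{1+\|B_i^Ty\|^2}}-u^Ty .
$$

Then $S(0)=\Lambda$ and $S(y)\ge-m_u(y)$.

**Lemma 1.** *The function $S$ is convex, $\nabla S$ is $10$-Lipschitz, and $-\nabla S(y)\in u+Z$ for all $y$.*

*Proof.* The $i$th exponent in the first sum has gradient $a_i+A_iA_i^Ty/\sqrt{1+\|A_i^Ty\|^2}$. This is a point of $C_i$ and has norm at most $2$. The Hessian of the exponent lies between $0$ and $I$.

The gradient of the first logarithm is a convex combination of these points, so it lies in $K$. Its Hessian is the same combination of the individual Hessians plus the covariance matrix of the points, so it lies between $0$ and $5I$. Likewise, the second logarithm has its gradient in $-H$ and its Hessian between $0$ and $5I$. ∎

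Let $\theta_k$ be the FISTA parameters, so that $\theta_{-1}=0$, $\theta_0=1$ and $\theta_k^2=\theta_{k-1}^2+\theta_k$. They satisfy $\theta_k\ge(k+2)/2$ for $k\ge0$ [2, Lemma 10.33]. Starting from $y_0=0$ and $p_0=z_0=-\nabla S(0)$, compute

$$
\begin{aligned}
r_k&=(1-\theta_k^{-1})p_k+\theta_k^{-1}z_k, & y_{k+1}&=y_k+\tfrac1{10}\theta_kr_k,\\
z_{k+1}&=-\nabla S(y_{k+1}), & p_{k+1}&=(1-\theta_k^{-1})p_k+\theta_k^{-1}z_{k+1}.
\end{aligned}
$$

Every $p_k$ belongs to $u+Z$. We average the $r_k$ with the weights used in [8]:

$$
\bar v_k:=\theta_k^{-2}\sum_{i=0}^k\theta_ir_i=10\,\theta_k^{-2}y_{k+1}.
$$

**Lemma 2.** *For all $k\ge0$,*

$$
\tfrac12\|p_{k+1}\|^2+\tfrac12\|\bar v_k\|^2-m_u(\bar v_k)\le10\Lambda/\theta_k^2 .
$$

*Proof.* We have $\theta_k(p_{k+1}-r_k)=z_{k+1}-z_k$ and $\theta_k^2p_{k+1}=\theta_{k-1}^2p_k+\theta_kz_{k+1}$. Expanding the squared norm about $r_k$ gives

$$
\tfrac12\theta_k^2\|p_{k+1}\|^2=\theta_{k-1}^2\big(r_k^Tp_k-\tfrac12\|r_k\|^2\big)-\tfrac12\theta_k\|r_k\|^2+\theta_kr_k^Tz_{k+1}+\tfrac12\|z_{k+1}-z_k\|^2 .
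$$

The first term on the right is at most $\frac12\theta_{k-1}^2\|p_k\|^2$. By Lemma 1 and [2, Theorem 5.8],

$$
S(y_k)\ge S(y_{k+1})+\nabla S(y_{k+1})^T(y_k-y_{k+1})+\tfrac1{20}\|z_{k+1}-z_k\|^2 .
$$

Hence the last two terms total at most $10(S(y_k)-S(y_{k+1}))$. Summing over the iterations,

$$
\tfrac12\theta_k^2\|p_{k+1}\|^2+\tfrac12\sum_{i=0}^k\theta_i\|r_i\|^2+10S(y_{k+1})\le10\Lambda .
$$

Jensen's inequality gives $\sum_i\theta_i\|r_i\|^2\ge\theta_k^2\|\bar v_k\|^2$, and $10S(y_{k+1})\ge-\theta_k^2m_u(\bar v_k)$. Divide by $\theta_k^2$. ∎

The procedure $\mathrm{Sep}(u,\eta)$ runs this iteration and applies two tests, in order, after each step.

- (a) If $\|p_{k+1}\|\le\eta$, return the *point* $p_{k+1}$.
- (b) If $\bar v_k\ne0$ and $w=\bar v_k/\|\bar v_k\|$ satisfies $m_u(w)\ge\|p_{k+1}\|-\eta$, return the *direction* $w$.

**Corollary 1.** *Let $\|u\|\le1$ and $0<\eta\le1$. Then $\mathrm{Sep}(u,\eta)$ stops within*

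$$
9\sqrt{\frac{\Lambda}{\eta\max\{\eta,\delta_u\}}}
$$

*iterations. Any direction it returns satisfies $m_u(w)>0$ and $m_u(w)\ge\delta_u-\eta$.*

*Proof.* The second claim holds because test (b) is reached only if $\|p_{k+1}\|>\eta$, and $\|p_{k+1}\|\ge\delta_u$ always.

For the first, let $k+1$ be the integer part of the stated bound, which is positive since $\delta_u\le5$. Then $20\Lambda/\theta_k^2\le\eta\max\{\eta,\delta_u\}$. If $p=p_{k+1}$ fails test (a), the right side is at most $\eta\|p\|$, and Lemma 2 gives

$$
m_u(\bar v_k)\ge\tfrac12\big(\|p\|^2-\eta\|p\|\big)+\tfrac12\|\bar v_k\|^2>0 .
$$

So $\bar v_k\ne0$, and the arithmetic-geometric mean inequality yields $m_u(w)\ge\sqrt{\|p\|^2-\eta\|p\|}\ge\|p\|-\eta$. ∎

## 4 A data-independent iteration complexity bound

We now use the points returned by $\mathrm{Sep}$ to choose the translation. A *run* with step $\gamma\in(0,1]$ starts from a unit vector $e_0$. In round $t=0,1,\dots$ it calls $\mathrm{Sep}(\gamma e_t,\gamma/2)$, at a cost of at most $18\sqrt\Lambda/\gamma$ iterations. If a point $p$ is returned, it sets $e_{t+1}=p/\|p\|$, or gives up if $p=0$. If a direction $w$ is returned, the run *succeeds*, and then

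$$
m(w)=m_{\gamma e_t}(w)-\gamma e_t^Tw>-\gamma . \tag{3}
$$

The next lemma uses the measure of progress from [3]: a vector becomes shorter while its inner product with $w^*$ is preserved. Here the vector is $\gamma e_t$, and its length is halved in $O(\sqrt\Lambda/\gamma)$ iterations.

**Lemma 3.** *Let $\rho=\max\{0,-\delta\}$ and $\alpha_t=e_t^Tw^*-2\rho/\gamma$. If $\alpha_0>0$, the run succeeds within $1+\log_2(1/\alpha_0)$ rounds.*

*Proof.* Suppose $\alpha_t>0$ and round $t$ returns a point $p$. By (2),

$$
p^Tw^*\ge\gamma e_t^Tw^*-\rho=\gamma\alpha_t+\rho>0 .
$$

Hence $p\ne0$. Dividing by $\|p\|\le\gamma/2$ gives $\alpha_{t+1}\ge2\alpha_t$. Since every $\alpha_t$ is at most $1$, at most $\log_2(1/\alpha_0)$ rounds return a point. ∎

With $R=\lfloor3+\log_2\sqrt d\rfloor$ and $\gamma=\varepsilon/2$, the full algorithm is as follows. It outputs the first direction that any call returns.

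1. Call $\mathrm{Sep}(0,\varepsilon/2)$.
2. If that call returned a point $p\ne0$, perform at most $R$ rounds of the run from $p/\|p\|$.
3. Until one succeeds, perform runs of at most $R$ rounds from independent uniformly random unit vectors.

**Theorem 1.** *If $\delta\ge0$, the algorithm outputs an $\varepsilon$-separator, and its expected number of iterations is*

$$
O\big(\sqrt\Lambda\;T(\min\{d,\varepsilon/\delta\})\big).
$$

*If $\delta>0$, removing the limit $R$ from Step 2 gives a deterministic algorithm that takes $O(\sqrt\Lambda\,T(\varepsilon/\delta))$ iterations. The implied constants are absolute.*

*Proof.* Step 1 takes at most $18\sqrt\Lambda\,\varepsilon^{-1}\min\{1,\sqrt{\varepsilon/\delta}\}$ iterations. This is within both bounds, because $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$. A direction returned in Step 1 has margin at least $\delta-\varepsilon/2$.

Otherwise Step 1 returns $p\in Z$ with $\delta\le\|p\|\le\varepsilon/2$. By (3), any later output has $m(w)>-\varepsilon/2\ge\delta-\varepsilon$. It remains to count rounds, each of which takes at most $36\sqrt\Lambda/\varepsilon$ iterations.

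If $\delta>0$, then (2) shows that the run in Step 2 has $\alpha_0\ge2\delta/\varepsilon$. By Lemma 3 it needs at most $\log_2(\varepsilon/\delta)$ rounds. This proves the deterministic claim, and also the randomized claim when $\log_2(\varepsilon/\delta)\le R$.

For a uniformly random $e_0$, the variable $X=e_0^Tw^*$ is symmetric, with $\mathbb EX^2=1/d$ and $\mathbb EX^4\le3/d^2$. The Paley–Zygmund inequality gives

$$
\Pr\big(X\ge1/(2\sqrt d)\big)\ge3/32 . \tag{4}
$$

On this event the run succeeds within $R$ rounds. The expected number of rounds in Steps 2 and 3 is therefore at most $12R$. In every case it is at most $12\min\{R,\log_2(\varepsilon/\delta)\}$, as required. ∎

**Verifying the output.** The algorithm does not need to know $\delta$. The last iterate $p\in Z$ of Step 1 and the output $w$ satisfy $m(w)\le\delta\le\|p\|\le m(w)+\varepsilon$, which certifies the accuracy.

**Slightly overlapping hulls.** If $-\gamma/(8\sqrt d)\le\delta<0$, the event in (4) gives $\alpha_0\ge1/(4\sqrt d)$. A random run therefore still finds a direction with $m(w)>-\gamma$ within $R$ rounds, with probability at least $3/32$.

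**Using FISTA in the rounds.** Lemma 3 only requires each round to return a strict separator of the translated collections or a point of $u+Z$ of norm at most $\gamma/2$. The method of [8] does this in $O(\sqrt{j+l}/\gamma)$ iterations. If it has found no separator by then, [8, Theorem 5] makes $\delta_u$ a small multiple of $\gamma$, and the FISTA rate does the same for the residual. The rounding in the proof of [8, Theorem 3], applied to the current iterate, then gives the required point.

## 5 Improved complexity bound for fixed shapes

Theorem 1 holds however thin the ellipsoids are. Suppose now that we know a number $\sigma>0$ that bounds all singular values of the $A_i$ and $B_i$ from below. The margin then decreases quadratically away from $w^*$, and translation acts as a linearly convergent proximal step.

**Lemma 4.** *If $\delta\ge0$, every unit vector $w$ satisfies $\delta-m(w)\ge2\sigma^2(1-w^Tw^*)$.*

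*Proof.* Let $A$ be one of the shape matrices. At $w\ne0$, the second derivative of $\|A^Tw\|$ in the direction $\xi$ is

$$
\frac{\min_t\|A^T(\xi-tw)\|^2}{\|A^Tw\|}\ge\sigma^2\,\frac{\min_t\|\xi-tw\|^2}{\|w\|}.
$$

The right side is the second derivative of $\sigma^2\|w\|$. Thus $\|A^Tw\|-\sigma^2\|w\|$ is convex on lines that miss the origin. On lines through the origin it is a nonnegative multiple of the norm, so it is convex everywhere.

By (1), the function $m(w)+2\sigma^2\|w\|$ is concave and positively homogeneous. It therefore equals $\min_{z\in Z'}w^Tz$ for a compact convex set $Z'$. Its maximum on the unit sphere is $\Delta=\delta+2\sigma^2>0$, so the point $z'$ of $Z'$ nearest the origin has norm $\Delta$. Since $(w^*)^Tz'\ge\Delta$, we have $z'=\Delta w^*$. Hence $m(w)+2\sigma^2\le\Delta w^Tw^*$ for unit $w$, that is, $\delta-m(w)\ge\Delta(1-w^Tw^*)$. ∎

**Theorem 2.** *If $\delta\ge0$, an $\varepsilon$-separator $w$ can be found deterministically in*

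$$
O\!\left(\sqrt\Lambda\left(\frac1{\sigma\sqrt\varepsilon}+\frac{\ln(2/\sigma)}{\sigma^2}\right)\right)
$$

*iterations, and it satisfies $\|w-w^*\|\le\sqrt\varepsilon/\sigma$. In particular, for fixed $\sigma$ and $\delta>0$, a strict separator is found in $O(\sqrt{\Lambda/\delta})$ iterations.*

*Proof.* Put $\varepsilon_t=2^{-t-1}\sigma^2$. By (1), $(b_1-a_1)^Tw^*\ge\delta+2\sigma$, so the unit vector $e_0$ along $b_1-a_1$ has $e_0^Tw^*\ge\sigma$. Perform Step 1 with accuracy $\varepsilon_0$, followed if necessary by an unlimited run from $e_0$ with step $\varepsilon_0/2$. As in Theorem 1, this gives an $\varepsilon_0$-separator $w_0$ in $O(\sqrt\Lambda\,\sigma^{-2}\ln(2/\sigma))$ iterations.

Given an $\varepsilon_t$-separator $w_t$, call $\mathrm{Sep}(u,\varepsilon_t/4)$ with $u=\frac12\sigma^2w_t$. By (2) and Lemma 4,

$$
\delta_u\ge\delta+\tfrac12\sigma^2w_t^Tw^*\ge\delta+\tfrac12\sigma^2-\tfrac14\varepsilon_t\ge\tfrac38\sigma^2>\tfrac14\varepsilon_t .
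$$

The call therefore cannot return a point. By Corollary 1 it returns a direction $w_{t+1}$ within $O(\sigma^{-1}\sqrt{\Lambda/\varepsilon_t})$ iterations, and

$$
m(w_{t+1})\ge m_u(w_{t+1})-\tfrac12\sigma^2\ge\delta_u-\tfrac14\varepsilon_t-\tfrac12\sigma^2\ge\delta-\varepsilon_{t+1}.
$$

Summing these geometrically increasing costs until $\varepsilon_t\le\varepsilon$ proves the iteration bound. The bound on $\|w-w^*\|$ is Lemma 4. For strict separation, stop when $m(w_t)>0$, which holds once $\varepsilon_t<\delta$. ∎

## 6 A lower bound for touching ellipsoids

We now show that the logarithm of the dimension is necessary. An algorithm is given the centers, $\varepsilon$ and $\delta$. It may request products adaptively and perform any other computation for free. Our instances have $j=l=1$, $b_1=-a_1=b$ and $A_1A_1^T=B_1B_1^T=\Sigma$. For them,

$$
m(w)=2\big(b^Tw-\|w\|_\Sigma\big),\qquad\|w\|_\Sigma:=\sqrt{w^T\Sigma w}. \tag{5}
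$$

We will hide $w^*$ as the null vector of a random matrix. Logarithms of the dimension are familiar from eigenvector computations [12]. The lower bounds of [1, 16] contain one but require $d$ to be a larger power of the inverse accuracy. The Wishart argument of [4] works in low dimension but gives no logarithm. We keep the Schur complement idea of [4] and reweight the Wishart distribution.

We use two facts about an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, valid for all $t>0$.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ [6, Theorem II.13].
- **(G2)** Its least singular value is at most $t(\sqrt{n_1}-\sqrt{n_2-1})$ with probability at most $(Ct)^{n_1-n_2+1}+e^{-cn_1}$, for absolute constants $C,c>0$ [15, Theorem 1.1].

Let $\mathcal W_d$ be the law of $W=XX^T$, where $X$ is a $d\times(d-1)$ standard Gaussian matrix. Write $q$ for a unit null vector of $W$ and $\operatorname{pdet}W$ for the product of its nonzero eigenvalues. For an integer $s\ge1$, let $\mathcal W_{d,s}$ have density proportional to $(\operatorname{pdet}W)^{s/2}$ with respect to $\mathcal W_d$.

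**Lemma 5.** *Let $W\sim\mathcal W_{d,s}$, and let an algorithm multiply $W$ by $N\le d/2$ adaptively chosen vectors. If $\varphi_k$ is the squared norm of the projection of $q$ onto the span of the first $k$ of them, then*

$$
1+s\,\mathbb E\varphi_N\le e^{2sN/d}.
$$

*Proof.* We may fix the algorithm's random choices and assume that its queries are orthonormal. After $k<N$ queries, write $W$ in block form in an orthonormal basis that begins with them. The answers determine $W_{11}$ and $W_{12}$. Set

$$
n=d-k,\qquad M=W_{11}^{-1}W_{12},\qquad\widehat W=W_{22}-W_{12}^TM .
$$

First suppose $W\sim\mathcal W_d$. We claim that, given the answers, $\widehat W\sim\mathcal W_n$. For $k=1$, let $x^T$ be the first row of $X$ and let $X'$ consist of the other rows. The answer depends only on $x$ and $X'x$, while $\widehat W=X'(I-xx^T/\|x\|^2)X'^T$. Given $x$, the restriction of $X'$ to $x^\perp$ is standard Gaussian and independent of $X'x$, which proves this case. A further query is equivalent to a query to $\widehat W$, and Schur complements compose, so the claim follows by induction.

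Let $\hat q$ be a unit null vector of $\widehat W$, with a random sign. Block elimination gives

$$
\operatorname{adj}W=\det W_{11}\cdot\operatorname{pdet}\widehat W\cdot\begin{pmatrix}-M\hat q\\ \hat q\end{pmatrix}\begin{pmatrix}-M\hat q\\ \hat q\end{pmatrix}^{T}.
$$

Since also $\operatorname{adj}W=(\operatorname{pdet}W)\,qq^T$, the vector $q$ is parallel to $(-M\hat q,\hat q)$. With $G=I+M^TM$,

$$
\operatorname{pdet}W=\det W_{11}\cdot\operatorname{pdet}\widehat W\cdot\hat q^TG\hat q,\qquad\varphi_k=\frac{\|M\hat q\|^2}{\hat q^TG\hat q}.
$$

Under $\mathcal W_n$, the vector $\hat q$ is uniform on the sphere and independent of $\operatorname{pdet}\widehat W$. Under $\mathcal W_{d,s}$, its conditional density given the answers is therefore proportional to $(\hat q^TG\hat q)^{s/2}$. Write $\mathbb E_k$ for this conditional expectation.

Use coordinates in which $G=\operatorname{diag}(\mu_1,\dots,\mu_n)$, with $\mu_i\ge1$. By sign symmetry, $\mathbb E_k\hat q\hat q^T$ is diagonal. Realize $\hat q$ as $g/\|g\|$, where $g\in\mathbb R^n$ has density proportional to $(g^TGg)^{s/2}e^{-\|g\|^2/2}$. Then $\|g\|^2$ is independent of $\hat q$ and has mean $n+s$. Integration by parts in $g_i$ gives

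$$
(n+s)\,\mathbb E_k\hat q_i^2=\mathbb E_kg_i^2=1+s\,\mathbb E_k\frac{\mu_i\hat q_i^2}{\hat q^TG\hat q}\le1+s\,\mathbb E_k\hat q_i^2+s\,\mathbb E_k\varphi_k .
$$

The inequality uses $\mu_i\hat q_i^2\le\hat q_i^2+\|M\hat q\|^2$ and $\hat q^TG\hat q\ge1$. Consequently

$$
\mathbb E_k\hat q\hat q^T\preceq\frac{1+s\,\mathbb E_k\varphi_k}{n}\,I .
$$

The next query has the form $(0,\xi)$, where $\xi$ is a unit vector determined by the answers. It satisfies $\varphi_{k+1}-\varphi_k\le(\xi^T\hat q)^2$. Taking expectations,

$$
1+s\,\mathbb E\varphi_{k+1}\le\Big(1+\frac s{d-k}\Big)\big(1+s\,\mathbb E\varphi_k\big).
$$

The result follows from $\varphi_0=0$ and $d-k\ge d/2$. ∎

**Theorem 3.** *There are absolute constants $c,\bar\varepsilon>0$ such that the following holds for all $d$ and all $\varepsilon\le\bar\varepsilon$. Any randomized algorithm that finds an $\varepsilon$-separator with probability at least $1/2$, for every pair of touching ellipsoids in $\mathbb R^d$ satisfying (A), needs at least*

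$$
c\,\varepsilon^{-1}\ln(1+\varepsilon d)-1
$$

*products in the worst case.*

*Proof.* The bound is at most $cd-1$, so we may assume that $d$ exceeds any given absolute constant. Let $s=\lceil C_0\varepsilon d\rceil$ for a large absolute constant $C_0$, and take $\bar\varepsilon=1/C_0$, so that $s\le d$. Draw $W\sim\mathcal W_{d,s}$.

The matrix $X^TX$ is Wishart with $d$ degrees of freedom. Multiplying its density by $\det(X^TX)^{s/2}=(\operatorname{pdet}W)^{s/2}$ raises that number to $d+s$. The nonzero eigenvalues of $W$ are therefore distributed as the squared singular values of a $(d+s)\times(d-1)$ standard Gaussian matrix. Note that $\sqrt{d+s}-\sqrt{d-2}\ge s/(3\sqrt d)$. By (G1) and (G2), if $C_0$ is large enough, then with probability at least $3/4$

$$
\text{all nonzero eigenvalues of }W\text{ lie in }[\,20\varepsilon^2d,\ 9d\,]. \tag{6}
$$

Fix $b$ with $\|b\|=\varepsilon/2$, and put

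$$
\Sigma=\frac{W}{10d}+bb^T .
$$

Almost surely $b^Tq\ne0$, so $\Sigma$ is positive definite. By (5), $m(w)\le0$ for all $w$, with equality at one of $\pm q$. Thus the ellipsoids touch. Under (6) they satisfy (A). Products with $\Sigma$ and with $W$ carry the same information.

Equation (5) also gives $m(w)\le\varepsilon-2\sqrt{w^TWw/(10d)}$ for unit $w$. An $\varepsilon$-separator must therefore have $w^TWw\le10\varepsilon^2d$. Under (6), this forces $(w^Tq)^2\ge1/2$.

Suppose the algorithm uses at most $N-1$ products on valid instances. Enforce that limit on all instances, and treat the output as an $N$th query. Then $\mathbb E\varphi_N\ge\frac34\cdot\frac12\cdot\frac12>\frac16$. Lemma 5 gives

$$
N\ge\frac d{2s}\ln\Big(1+\frac s6\Big),
$$

and this holds trivially if $N>d/2$. If $\varepsilon d\ge1$, the right side is $\Omega(\varepsilon^{-1}\ln(1+\varepsilon d))$. If $\varepsilon d<1$, then $s\le C_0+1$ and the right side is $\Omega(d)$, which also suffices. ∎

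Both shape matrices can be read with $2d$ products. Theorems 1 and 3 therefore determine the randomized complexity of separating two touching ellipsoids in two ranges. It is $\Theta(d)$ when $d=O(1/\varepsilon)$, and $\Theta(\varepsilon^{-1}\ln d)$ when $d\ge\varepsilon^{-1-\nu}$ for a fixed $\nu>0$. Between these ranges a logarithmic gap remains.

## 7 A lower bound for every distance

It remains to treat $\delta>0$ and deterministic algorithms. We confine the algorithm to a Krylov space, using the resisting oracle of [13] and its randomized counterpart from [1, 5]. The instance is built from the following interpolation weights.

Let $\varepsilon\le1/5$, $\tau=2\varepsilon$ and $\psi=2\operatorname{artanh}\tau\le5\varepsilon$. For $N\ge1$, let $\chi(\lambda)$ be the Chebyshev polynomial of degree $N$ evaluated at $(1+\tau^2-2\lambda)/(1-\tau^2)$. It takes the values $\pm1$ alternately at nodes $\tau^2=\lambda_0<\dots<\lambda_N=1$. Let $L_0,\dots,L_N$ be the Lagrange basis for these nodes. The signs of $L_i(0)$ alternate with $i$, as do those of $L_i'(0)$. Interpolating $\chi$ therefore gives

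$$
\sum_i|L_i(0)|=\chi(0)=\cosh N\psi,\qquad\beta:=\sum_i|L_i'(0)|=|\chi'(0)|=\frac{N\sinh N\psi}{\tau}.
$$

Put $\omega_i=|L_i'(0)|/\beta$.

**Lemma 6.** *If $0<\sigma<\tau$ and $P$ is a polynomial of degree less than $N$, then*

$$
P(\sigma^2)^2\le\cosh^2(N\psi)\sum_iP(\lambda_i)^2,\qquad P(\sigma^2)^2\le\beta^2\sum_i\omega_i\lambda_i^2P(\lambda_i)^2 .
$$

*Proof.* All zeros of $L_i$ and $L_i'$ lie in $[\tau^2,1]$, so $|L_i|$ and $|L_i'|$ are nonincreasing on $[0,\tau^2]$. Interpolating $P$ gives the first inequality.

For the second, apply the mean value theorem to $\lambda P(\lambda)$ on $[0,\sigma^2]$. For some $\zeta$ in that interval, $P(\sigma^2)=\sum_i\lambda_iP(\lambda_i)L_i'(\zeta)$. Hence $|P(\sigma^2)|\le\beta\sum_i\omega_i\lambda_i|P(\lambda_i)|$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/5$ and $0\le\delta\le1/2$, and consider all pairs of ellipsoids in $\mathbb R^d$ that satisfy (A) and have maximum margin $\delta$.*

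*(i) A deterministic algorithm that always finds an $\varepsilon$-separator needs at least $c\min\{d,T(\varepsilon/\delta)\}-1$ products in the worst case.*

*(ii) If $d\ge\varepsilon^{-3}$, a randomized algorithm that finds one with probability at least $1/2$ on every such pair needs at least $c\,T(\min\{d,\varepsilon/\delta\})-1$ products in the worst case.*

*Proof.* Let $\kappa\le1/6$ be a small absolute constant.

- In case (i), put $N=\lfloor\frac\kappa5\min\{d,T(\varepsilon/\delta)\}\rfloor$ and $n=1$.
- In case (ii), put $N=\lfloor\frac\kappa5T(\min\{d,\varepsilon/\delta\})\rfloor$ and $n=\lfloor(d-1)/(N+1)\rfloor$.

We may assume $N\ge1$. We show that $N-1$ products do not suffice.

If $\delta>0$, Bernoulli's inequality gives $e^{5\varepsilon N}-1\le\kappa\sqrt{\varepsilon/\delta}$. Since $\tau\beta\le(e^{5\varepsilon N}-1)^2/(5\varepsilon)$, we obtain $\delta\tau\beta\le\kappa^2/5$, which also holds if $\delta=0$. We can therefore choose $0<\sigma<\varepsilon/5$ with

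$$
(\delta/2+\sigma)\,\tau\beta\le1/8 . \tag{7}
$$

*The instance.* Decompose $\mathbb R^d$ orthogonally into the span of a unit vector $f_*$, subspaces $E_0,\dots,E_N$ of dimension $n$, and a remainder $F$. Let $\Sigma$ act on these as $\sigma^2$, $\lambda_0,\dots,\lambda_N$ and $1$, respectively. Choose unit vectors $f_i\in E_i$, and for $h\ge0$ set

$$
b=hf_*+\tfrac12\sum_i\sqrt{\omega_i\lambda_i}\,f_i .
$$

By (5) and the Cauchy–Schwarz inequality, every unit vector $w$ satisfies

$$
m(w)\le2h-\|w\|_\Sigma . \tag{8}
$$

The maximum margin is continuous in $h$, negative at $h=0$, and at least $m(f_*)=2(h-\sigma)$. Fix $h\in[0,\delta/2+\sigma]$ at which it equals $\delta$. Condition (A) holds.

*Confining the algorithm.* In case (i), $\dim F\ge N$, and we let $g_1,\dots,g_N$ be orthonormal vectors in $F$. In case (ii), let them be independent standard Gaussian vectors in $\mathbb R^d$.

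Run the algorithm on $(Q^T\Sigma Q,\,Q^Tb)$, constructing the orthogonal map $Q$ only as its values are needed. When $Q$ must be applied outside its current domain, send the new orthogonal direction to the normalized projection of the next unused $g_t$ onto the complement of the current range. When $Q^T$ must be applied outside the current range, send the new direction to a unit vector orthogonal to the current domain. Finally apply $Q$ to the output $w$, and complete $Q$.

The unspecified choices are arbitrary in case (i) and uniformly random in case (ii). In case (ii), each choice follows the conditional law of a Haar orthogonal matrix given the values already exposed. The experiment is then the same as running the algorithm on a uniformly rotated instance.

In both cases, induction on the at most $N-1$ products shows that the unit vector $v=Qw$ has the form

$$
v=P_0(\Sigma)b+\sum_{t=1}^NP_t(\Sigma)g_t,\qquad\deg P_t<N\quad(0\le t\le N).
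$$

It suffices to prove that every vector of this form satisfies

$$
\tau|f_*^Tv|\le\|v\|_\Sigma . \tag{9}
$$

Indeed, $\Sigma\succeq\tau^2I$ on $f_*^\perp$, so (9) implies $\tau^2\|v\|^2\le2\|v\|_\Sigma^2$. By (8), the margin of the output is then at most $\delta+2\sigma-\sqrt2\,\varepsilon<\delta-\varepsilon$.

*Proof of (9) in case (i).* Here $f_*^Tv=hP_0(\sigma^2)$. By Lemma 6,

$$
\|v\|_\Sigma^2\ge\tfrac14\sum_i\omega_i\lambda_i^2P_0(\lambda_i)^2\ge\frac{P_0(\sigma^2)^2}{4\beta^2}.
$$

Now (7) gives (9).

*Proof of (9) in case (ii).* We have $N\le\kappa d^{1/3}\ln(1+\sqrt d)$ and $\cosh N\psi\le(1+\sqrt d)^{1/6}$. Hence $N\cosh N\psi=O(\kappa\sqrt d)$. For small $\kappa$ it follows that $n\ge d/(4N)$ and

$$
\sqrt{N/n}\,\cosh N\psi=O(\kappa). \tag{10}
$$

Let $\Gamma_i$ be the $n\times N$ matrix of the components of the $g_t$ in $E_i$. For small $\kappa$, (G1), a union bound and Markov's inequality show that, with probability at least $4/5$,

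$$
\sigma_{\min}(\Gamma_i)\ge\tfrac34\sqrt n\ \text{ and }\ \|\Gamma_i^Tf_i\|\le\tfrac14\sqrt n\ \text{ for all }i,\qquad\sum_t(f_*^Tg_t)^2\le10N .
$$

On this event, $\|xf_i+\Gamma_iy\|^2\ge\frac14(x^2+n\|y\|^2)$ for all $x\in\mathbb R$ and $y\in\mathbb R^N$. Applying this in each $E_i$ and then using Lemma 6,

$$
\begin{aligned}
\|v\|_\Sigma^2&\ge\frac1{16}\sum_i\omega_i\lambda_i^2P_0(\lambda_i)^2+\frac{n\tau^2}4\sum_{t\ge1}\sum_iP_t(\lambda_i)^2\\
&\ge\frac{P_0(\sigma^2)^2}{16\beta^2}+\frac{n\tau^2}{4\cosh^2N\psi}\sum_{t\ge1}P_t(\sigma^2)^2 .
\end{aligned}
$$

Since $f_*^Tv=hP_0(\sigma^2)+\sum_{t\ge1}P_t(\sigma^2)f_*^Tg_t$, we obtain

$$
\tau|f_*^Tv|\le\Big(4h\tau\beta+2\sqrt{10N/n}\,\cosh N\psi\Big)\|v\|_\Sigma .
$$

By (7) and (10), the factor in parentheses is at most $1$ for small $\kappa$. Thus the algorithm succeeds with probability at most $1/5$ on a random rotation, and hence on some fixed rotation. ∎

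For two ellipsoids, part (ii) matches Theorem 1. Part (i) shows that the deterministic complexity is $\Theta(\min\{d,T(\varepsilon/\delta)\})$. At $\delta=0$ this is $\Theta(d)$. So in the worst case every deterministic method, including FISTA with any averaging of its residuals, needs a constant fraction of the products required to read the whole input.

## AI Declaration

This paper was written by Claude, an AI model.
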